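\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Expert Judgment and Algorithmic Indistinguishability: \\ A Proof from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Alur, Laine, Li, Shung, Raghavan and Shah (2024). The theorem concerns a set of inputs on which every feasible model has covariance at most $\alpha$ with the outcome, while an expert has covariance $c$. It says that linear regression on the expert's prediction beats the squared error of every feasible model by at least $4c^2 - 2\alpha$. The original proof combines the $r^2$ formula, Popoviciu's inequality and an omniprediction lemma. Ours writes down one affine predictor and expands one difference of squares. It obtains the same constants, which are optimal, and needs no auxiliary lemma, no division by a variance and no case analysis. We also shorten the proof of the accompanying test for informative experts, and improve its threshold from $\sqrt{\alpha/2}$ to the optimal value $\alpha$.
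\end{abstract}

\section{Introduction}\label{sec:intro}

An expert who is less accurate than an algorithm may still know something that the algorithm does not. \citet{source} make this observation quantitative. They divide the inputs into subsets on which no feasible model has covariance more than $\alpha$ with the outcome $Y$, and regress $Y$ on the expert's prediction $\hY$ within each subset. Their main theorem shows that, where the expert has covariance $c$ with $Y$, this regression improves on the squared error of every feasible model by at least $4c^2 - 2\alpha$.

The guarantee depends on just two covariances. Its proof, however, computes the exact error of the regression, bounds the variance of the expert, and analyzes the conditional expectation of each model given the outcome. All of these quantities disappear from the final bound, which prompts the question:

\begin{center}
\emph{Can the expert be compared to a model directly, without solving the regression?}
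\end{center}

\subsection{Case study: a binary expert}\label{sec:case}

Suppose that $Y$ is a fair bit, and that the expert reports $\hY = Y$ with probability $\frac12 + 2c$ and $\hY = 1 - Y$ otherwise, whatever the value of $Y$. Here $|c| \le \frac14$, and $\Cov(Y, \hY) = c$. The best prediction given the report is
\[
\E[Y \mid \hY] = \E[Y] + 2c(2\hY - 1),
\]
and its squared error is $(\frac12 + 2c)(\frac12 - 2c) = \frac14 - 4c^2$.

The right hand side of this display makes sense for \emph{every} joint distribution of $(Y, \hY)$. It is usually not the least squares fit. But it is affine in $\hY$, it stays within $2|c|$ of the mean outcome, and its covariance with $Y$ is $4c^2$. These three properties turn out to be all that the theorem requires.

\subsection{Contributions}

Our main contribution is a simpler proof of Theorem 4.1 of \citet{source}, at full strength. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. The proof itself consists of the two displays in Appendix~\ref{app:main}. The same computation yields the extensions to high-dimensional feedback and nonlinear predictors. As a secondary contribution, we prove a sharp form of their Theorem 4.3, which tests whether a binary model accounts for the expert's signal.

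\section{Related work}\label{sec:related}

\textbf{Human expertise and indistinguishability.} The theorem we reprove appears first in \citet{heap}, and then in \citet{source}, where it is applied to emergency room triage. The framework and the statement are theirs, and our numbered references are to the latter paper. Both papers build on the conditional independence test of \citet{audit}. More recently, \citet{residual} study when predictive gains of this kind change a downstream decision.

\textbf{Multicalibration and squared error.} Multicalibration is due to \citet{hkrr}, and its formulation through covariances to \citet{omni}, whose omniprediction argument is adapted in the original proof. The calculations closest to ours are Lemmas 3.3 and 3.4 of \citet{boost}, which pass between correlation with a residual and improvement in squared error by expanding squares. Related decompositions appear in \citet[Proposition A.1]{lowdegree} and \citet[Lemma 3.3]{network}. We compare the proofs in Appendix~\ref{app:compare}.

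\textbf{Borrowed ideas.} The ingredients we combine are standard. Moving a prediction by a step proportional to a correlation is the familiar update in boosting arguments for regularity and multicalibration \citep{ttv, hkrr, swap}. Centering a $[0,1]$-valued variable at $\frac12$ is the idea behind the usual proof of Popoviciu's inequality. For Theorem~\ref{thm:test} we use the fact that every function of a bit is affine; \citet{lossoi} similarly exploit how little post-processing adds to a Boolean class. None of our proofs invokes a result from these papers.

\section{Methodology and preliminaries}\label{sec:prelim}

\textbf{Notation.} We work in the setting of \citet{source}. The features $X \in \cX$, the outcome $Y \in [0,1]$ and the expert's prediction $\hY \in [0,1]$ are jointly distributed, and $\cF$ is an arbitrary class of measurable models $f : \cX \to [0,1]$. A subscript $S$, as in $\E_S$ or $\Cov_S$, indicates conditioning on $X \in S$, and we abbreviate the subscript $S_k$ to $k$. Subsets on which we condition have positive probability.

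\begin{definition}[Indistinguishability and multicalibration; \citealp{omni, source}]
Let $\alpha \ge 0$. We call $S \subseteq \cX$ \emph{$\alpha$-indistinguishable} for $(\cF, Y)$ when $|\Cov_S(Y, f(X))| \le \alpha$ for every $f \in \cF$. A partition $S_1, \dots, S_K$ of $\cX$ into such sets is \emph{$\alpha$-multicalibrated}.
\end{definition}

\textbf{An explicit affine predictor.} Guided by Section~\ref{sec:case}, we associate with a subset $S$ the quantities
\begin{equation}\label{eq:Q}
\mu = \E_S[Y], \qquad c = \Cov_S(Y, \hY), \qquad Q = \mu + 2c(2\hY - 1).
\end{equation}
Least squares does at least as well as any affine function of $\hY$, so it will suffice to bound the error of $Q$. We use the definition of covariance in the form $\Cov_S(Y, W) = \E_S[(Y - \mu) W]$.

\section{Technical results}\label{sec:results}

We state three results, which are proved in Appendices~\ref{app:main}, \ref{app:cor} and \ref{app:test}. The first is the main theorem.

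\begin{theorem}[{\citealp[Theorem 4.1]{source}}]\label{thm:main}
Suppose that $S_1, \dots, S_K$ is $\alpha$-multicalibrated for $(\cF, Y)$, and write $J(X)$ for the index of the subset containing $X$. Let $\gamma^*, \beta^* \in \reals^K$ minimize\footnote{The objective in \citet{source} is printed with $+\beta_{J(X)}\hY$. This is a sign misprint: their conclusion and their proof both concern the usual least squares fit, as written here.}
\begin{equation}\label{eq:objective}
\E\big[(Y - \gamma_{J(X)} - \beta_{J(X)} \hY)^2\big] = \sum_{k=1}^K \p(X \in S_k)\, \E_k\big[(Y - \gamma_k - \beta_k \hY)^2\big].
\end{equation}
Then every $f \in \cF$ and every $k \in \{1, \dots, K\}$ satisfy
\begin{equation}\label{eq:main}
\E_k\big[(Y - \gamma^*_k - \beta^*_k \hY)^2\big] + 4\,\Cov_k(Y, \hY)^2 \le \E_k\big[(Y - f(X))^2\big] + 2\alpha.
\end{equation}
\end{theorem}

In particular, the regression strictly outperforms the whole class $\cF$ on any subset where $\Cov_k(Y, \hY)^2 > \alpha/2$. Appendix~\ref{app:sharp} shows that neither the constant $4$ nor the constant $2$ can be improved.

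\textbf{Richer feedback and nonlinear predictors.} Our proof uses nothing about least squares except that it competes with $Q$. It therefore also covers the following two extensions.

\begin{corollary}[{\citealp[Corollaries 4.2 and D.1]{source}}]\label{cor:ext}
Suppose that $S$ is $\alpha$-indistinguishable for $(\cF, Y)$, and fix $f \in \cF$ and $\eta \ge 0$.
\begin{enumerate}
\item[(a)] Let $H$ be feedback with values in a set $\cH$. If $g : \cH \to [0,1]$ satisfies $\E_S[(Y - g(H))^2] \le \E_S[(Y - \gamma - \beta g(H))^2] + \eta$ for all $\gamma, \beta \in \reals$, then
\[
\E_S[(Y - g(H))^2] + 4\,\Cov_S(Y, g(H))^2 \le \E_S[(Y - f(X))^2] + 2\alpha + \eta.
\]
\item[(b)] If $g : [0,1] \to [0,1]$ satisfies $\E_S[(Y - g(\hY))^2] \le \E_S[(Y - \E_S[Y \mid \hY])^2] + \eta$, then
\[
\E_S[(Y - g(\hY))^2] + 4\,\Cov_S(Y, \hY)^2 \le \E_S[(Y - f(X))^2] + 2\alpha + \eta.
\]
\end{enumerate}
\end{corollary}

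\textbf{A sharper test for expertise.} Theorem 4.3 of \citet{source} bounds the expert's covariance by $\sqrt{\alpha/2}$ whenever a binary model accounts for the dependence between $\hY$ and $Y$. A direct computation gives more under the same hypotheses.

\begin{theorem}\label{thm:test}
Suppose that $S$ is $\alpha$-indistinguishable for $(\cF, Y)$. If some $\{0,1\}$-valued $f \in \cF$ makes $Y$ and $\hY$ conditionally independent given $f(X)$ and $X \in S$, then
\[
|\Cov_S(Y, \hY)| \le \min\{\alpha, \tfrac12\} \le \sqrt{\alpha/2}.
\]
\end{theorem}

Applying this to each subset of a multicalibrated partition recovers the original statement. It also shows that a covariance above $\alpha$ in absolute value already rules out every binary model in $\cF$ as an explanation of the expert's signal.

\section{Discussion}\label{sec:discussion}

The guarantee of \citet{source} is attained by a rule which knows only the mean outcome and the expert's covariance in each subset. Analyzing that rule also shows which assumptions matter. The range of $\hY$ is used once, and it determines the constant $4$. Only the upper bound $\Cov_k(Y, f(X)) \le \alpha$ is needed, and $Y$ and $f(X)$ need only be square integrable.

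Like the original theorem, our argument concerns squared error at the population level and takes the partition as given. It does not address the cost of learning a multicalibrated partition from data.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $S = S_k$, write $f$ for $f(X)$, and recall from \eqref{eq:Q} that $\mu = \E_S[Y]$, $c = \Cov_S(Y, \hY)$ and $Q = \mu + 2c(2\hY - 1)$. Expanding about $\mu$,
\begin{equation}\label{eq:identity}
(Y - Q)^2 - (Y - f)^2 = (Q - \mu)^2 - (f - \mu)^2 + 2(Y - \mu)(f - Q).
\end{equation}
The first term on the right is at most $4c^2$, because $|2\hY - 1| \le 1$. The last has expectation $2\,\Cov_S(Y, f) - 2\,\Cov_S(Y, Q)$, where $\Cov_S(Y, f) \le \alpha$ and $\Cov_S(Y, Q) = 4c^2$. Hence
\begin{equation}\label{eq:key}
\E_S[(Y - Q)^2] - \E_S[(Y - f)^2] \le 4c^2 - 0 + 2\alpha - 8c^2 = 2\alpha - 4c^2.
\end{equation}
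Each summand of \eqref{eq:objective} has its own parameters, so $\gamma^*_k + \beta^*_k \hY$ has the least squared error on $S_k$ among affine functions of $\hY$. Since $Q$ is such a function, \eqref{eq:main} follows.
\end{proof}

\section{Proof of Corollary~\ref{cor:ext}}\label{app:cor}

\begin{proof}
The derivation of \eqref{eq:key} applies to any $\alpha$-indistinguishable $S$ and any $[0,1]$-valued random variable $\hY$. It is thus enough to check that the error of $g$ is at most $\E_S[(Y - Q)^2] + \eta$. For (a), define $c$ and $Q$ with $g(H)$ in place of $\hY$. Then $Q$ is affine in $g(H)$, and the hypothesis applies. For (b), $Q$ is a function of $\hY$, so its squared error is at least that of $\E_S[Y \mid \hY]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

\begin{proof}
Write $f$ for $f(X)$, and let $\mu$ and $c$ be as in \eqref{eq:Q}. By conditional independence, and since $f$ is a bit, there are $b_0, b_1 \in [0,1]$ with
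\[
\E_S[\hY \mid Y, f] = \E_S[\hY \mid f] = b_0 + (b_1 - b_0) f.
\]
Multiplying by $Y - \mu$ and taking expectations gives $c = (b_1 - b_0)\,\Cov_S(Y, f)$, so $|c| \le \alpha$. Also $|c| = |\E_S[(Y - \mu)(\hY - \frac12)]| \le \frac12$. Finally, the smaller of $\alpha$ and $\frac12$ is at most their geometric mean.
\end{proof}

\section{Additional technical results}\label{app:sharp}

\textbf{The constants in Theorem~\ref{thm:main} are optimal.} Take $(Y, \hY)$ as in Section~\ref{sec:case}, with $X = Y$ and $K = 1$. The regression has error $\frac14 - 4c^2$, so the left side of \eqref{eq:main} equals $\frac14$. For $0 \le \alpha \le \frac14$, let $\cF$ contain only $f(x) = \frac12 + 4\alpha(x - \frac12)$. This model has covariance $\alpha$ with $Y$ and error $\frac14(1 - 4\alpha)^2$, so the right side equals $\frac14 + 4\alpha^2$. Taking $\alpha = 0$ and $c \ne 0$ shows that $4$ cannot be increased. Replacing $2\alpha$ by $\lambda\alpha$ would require $(2 - \lambda)\alpha \le 4\alpha^2$, which fails for small $\alpha > 0$ whenever $\lambda < 2$.

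\medskip\noindent
\textbf{The threshold in Theorem~\ref{thm:test} is optimal.} For $0 \le \alpha \le \frac14$, take the same pair $(Y, \hY)$ with $c = \alpha$. Now let $X = \hY$ and $S = \cX$, and let $\cF$ contain only $f(x) = x$. Then $S$ is $\alpha$-indistinguishable, and conditional independence holds because $f(X)$ determines $\hY$. The expert's covariance is exactly $\alpha$.

\section{Relating the proof to earlier arguments}\label{app:compare}

\textbf{The original proof.} \citet{source} establish two inequalities and chain them. The first bounds the error of the regression by $\Var_k(Y) - 4c^2$. It cites the equality between the coefficient of determination and the squared correlation, which requires nonzero variances, and then applies Popoviciu's inequality. The second is their Lemma A.1, which states that $\Var_k(Y) \le \E_k[(Y - f(X))^2] + 2\alpha$. Its proof replaces the mean of $Y$ by the mean of $f(X)$, applies Jensen's inequality conditionally on $Y$, and rearranges until the variance of $\E_k[f(X) \mid Y]$ appears. Appendix~\ref{app:main} replaces all of these steps by \eqref{eq:identity} and the pointwise bounds $(2\hY - 1)^2 \le 1$ and $(f - \mu)^2 \ge 0$.

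\medskip\noindent
\textbf{A route through boosting.} We know of no later paper that simplifies this proof, but a shorter one can be assembled from \citet{boost}. Their Lemma 3.4 can stand in for Lemma A.1. Their Lemma 3.3, applied with the expert as an extra feature, steps away from $\mu$ in the direction $\pm(\hY - \frac12)$ and gains $c^2 / \E_k[(\hY - \frac12)^2] \ge 4c^2$. That route still takes two separate computations. It also divides by a second moment to find the optimal step, chooses a sign, and treats $c = 0$ separately. Our saving over it is smaller than our saving over the original, and comes from two observations. The optimal step is unnecessary, since the slope $4c$ already gives the best possible constant for either sign of $c$ and for constant experts. And once $Q$ is compared directly with $f$, the variance of $Y$ cancels, so one expansion does the work of both lemmas.

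\end{document}
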